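# CONVERGENCE RATES FOR PONTRYAGIN APPROXIMATIONS OF PLANAR DESIGN WITH MANY LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error in the optimal value when a two-phase conduction problem on a planar Lipschitz polygon is approximated with linear finite elements and a regularized Hamiltonian. Any number of loads is allowed. The objective is Lipschitz in the interior and boundary $L^2$ norms of the potentials, and the amount of material is neither priced nor constrained. On shape-regular meshes of size $h$, with regularization error $\delta$, the global minimum is in error by $O(\delta+h^\gamma)$. The exponent $\gamma>0$ is not explicit, but it is independent of the loads and the objective. No regularity of optimal designs and no long-time limit are assumed. The result follows from an operator norm estimate, and it covers impedance tomography with arbitrary $L^2$ data.

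**Contents**

1. Introduction to Design with Many Loads
2. Pontryagin Approximations of Conduction Problems
3. An Auxiliary Design Problem
4. Comparison with Laminates
5. Decay of the Excess
6. Construction of a Resolved Design

## 1. Introduction to Design with Many Loads

A computed design can vary only on scales that its mesh resolves, while nearly optimal designs may oscillate on all scales. The optimizer may also exploit patterns on the scale of the mesh, for which the finite element solution is inaccurate. The discrete optimal value can therefore be too high or too low. In reconstruction problems both effects must be controlled for many experiments at once.

Carlsson, Sandberg and Szepessy [5] solve such problems by regularizing and discretizing the Hamiltonian. Their Theorem 2.1 bounds the error in the optimal value by a difference of Hamiltonians and a projection error along time-dependent optimal paths. It assumes a Lipschitz Hamiltonian and, in their condition (19), that long-time averages converge to the stationary optimal values. It does not by itself give a rate, since the projection error is not uniformly small over all designs. A recent adaptive method for time-dependent control, also based on a smoothed Hamiltonian, is in [14].

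For two-phase design, Casado-Díaz, Castro, Luna-Laynez and Zuazua [6] prove rates in one dimension. Convergence in higher dimensions is studied in [7], and error estimates for a convexified energy problem are in [3]. For impedance tomography, convergence is known with Sobolev or total variation penalties [11], [12].

The purpose of this work is to replace the conditional estimate of [5] by an unconditional algebraic rate for planar conduction problems with many loads and no volume term. This class contains the reconstruction problem computed in [5]. We show that the exact and discrete sets of solution operators are within $Ch^\gamma$ of each other, so one design approximates the response to all loads simultaneously. The proof uses the dimension two, and Remark 2.1 shows that the estimate can fail if a volume term is added.

The proof replaces a given design by the minimizer of an auxiliary problem and shows that this minimizer is close to a laminate on most small squares. It borrows the translation method and the planar lamination formulas [1], [15], [16], and the potential–flux functional of Kohn and Vogelius [13]. It also uses excess decay [10], hole filling [20] and random dyadic grids [17]. The local reduction to two loads is related to the regularity in harmonic coordinates used by Owhadi and Zhang [19].

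## 2. Pontryagin Approximations of Conduction Problems

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, and let $V$ be $H_0^1(\Omega)$ or $\{v\in H^1(\Omega):\int v=0\}$. We identify $v\in V$ with $(v,v|_{\partial\Omega})$ in $\mathcal X:=L^2(\Omega)\times L^2(\partial\Omega)$. Fix $0<\sigma_-<\sigma_+$. Let $\mathcal A$ and $\mathcal B$ consist of the measurable functions on $\Omega$ with values in $\{\sigma_-,\sigma_+\}$ and $[\sigma_-,\sigma_+]$, respectively. For $\sigma\in\mathcal B$ and $b\in\mathcal X$, define $K_\sigma b=\varphi\in V$ by

$$\int_\Omega\sigma\nabla\varphi\cdot\nabla v=(b,v)_{\mathcal X}\qquad\text{for all }v\in V.$$

A *mesh of size $h$* is a conforming triangulation with diameters at most $h\le1$ and a fixed lower bound on the angles. Let $\bar V\subset V$ be its piecewise linear space, $\bar{\mathcal A}\subset\mathcal B$ its elementwise constant designs, and $\bar K_\sigma$ the Galerkin solution operator. The latter depends only on the element averages of $\sigma$. Both $K_\sigma$ and $\bar K_\sigma$ are self-adjoint on $\mathcal X$ and uniformly bounded from $\mathcal X$ to $V$.

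Given loads $b_1,\dots,b_N$, the design problem is

$$\inf_{\sigma\in\mathcal A}\mathcal C(K_\sigma b_1,\dots,K_\sigma b_N).\tag{1}$$

We assume that $\mathcal C$ has Lipschitz constant $L_{\mathcal C}$ on a ball of $\mathcal X^N$ containing all exact and discrete solutions.

**Example 2.1** (Impedance tomography). Take the mean-zero space $V$, currents $b_i=(0,q_i)$, and $\mathcal C=\sum_i\int_{\partial\Omega}(\varphi_i-\varphi_i^*)^2$. This is problem (46) of [5]. The measurements $\varphi_i^*\in L^2(\partial\Omega)$ need not come from any conductivity.

### 2.1. Derivation of Regularization Error

Put $\mathfrak h(v)=\min(\sigma_-v,\sigma_+v)$, and let $\mathfrak h_\delta$ be concave with $|\mathfrak h_\delta-\mathfrak h|\le\delta$. The regularized Hamiltonian of [5] is

$$\bar H_\delta(\lambda,\varphi)=\mathcal C(\varphi)+\sum_i(b_i,\lambda_i)_{\mathcal X}+\int_\Omega\mathfrak h_\delta\Big(-\sum_i\nabla\varphi_i\cdot\nabla\lambda_i\Big).$$

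The function $p_\delta(\sigma)=\sup_v(\mathfrak h_\delta(v)-\sigma v)$ satisfies $|p_\delta|\le\delta$ on $[\sigma_-,\sigma_+]$ and is infinite elsewhere. By Legendre duality, $\mathfrak h_\delta(v)=\min_\sigma(\sigma v+p_\delta(\sigma))$. Thus $\bar H_\delta$ is the Hamiltonian, on $\bar V^N\times\bar V^N$, of

$$\min_{\bar\sigma\in\bar{\mathcal A}}\Big\{\mathcal C(\bar K_{\bar\sigma}b_1,\dots,\bar K_{\bar\sigma}b_N)+\int_\Omega p_\delta(\bar\sigma)\Big\}.\tag{2}$$

Let $E$ be the value (2) minus the value (1). Regularization contributes at most $\delta|\Omega|$ to $|E|$.

### 2.2. Derivation of Approximation Error

Unless stated otherwise, constants depend only on $\Omega$, $\sigma_\pm$ and the angle bound. Sections 3–6 prove the following.

**Proposition 2.1.** *There are $C,\gamma>0$ with this property. For every mesh of size $h$ and every $\sigma_0\in\mathcal B$ there is $\sigma^\sharp\in\mathcal B$ such that $\|K-\bar K_{\sigma_0}\|_{\mathcal X\to\mathcal X}\le Ch^\gamma$. Here $K$ may be $K_{\sigma^\sharp}$ or the Galerkin operator of $\sigma^\sharp$ on any mesh of size $h$.*

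Let $\sigma\in\mathcal A$. Since $V\to\mathcal X$ is compact, the Galerkin operator of $\sigma$ on a sufficiently fine mesh is within $h$ of $K_\sigma$. Apply the proposition to that mesh, which is also of size $h$. Averaging $\sigma^\sharp$ over the elements of the original mesh gives $\bar\sigma\in\bar{\mathcal A}$ with $\|K_\sigma-\bar K_{\bar\sigma}\|\le Ch^\gamma+h$.

Conversely, apply the proposition to $\bar\sigma\in\bar{\mathcal A}$. Every member of $\mathcal B$ is an $H$-limit of members of $\mathcal A$, by the coated-sphere construction and locality of the $G$-closure [1, Chapter 2]. By compactness, $K_{\sigma^\sharp}$ is then a norm limit of operators $K_\sigma$ with $\sigma\in\mathcal A$. Together with Section 2.1 this gives

**Theorem 2.1.** *In the planar setting above there are $C,\gamma>0$, depending only on $\Omega$, $\sigma_\pm$ and the angle bound, such that*

$$\operatorname{dist}_{\rm Hausdorff}\big(\{K_\sigma:\sigma\in\mathcal A\},\{\bar K_{\bar\sigma}:\bar\sigma\in\bar{\mathcal A}\}\big)\le Ch^\gamma$$

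*in the operator norm on $\mathcal X$. Consequently, for any number of loads and any Lipschitz objective $\mathcal C$ of the potentials,*

$$|E|\le\delta|\Omega|+CL_{\mathcal C}\Big(\sum_i\|b_i\|_{\mathcal X}^2\Big)^{1/2}h^\gamma .$$

The theorem concerns the global minimum (2). It does not say which critical point a Newton iteration finds.

**Remark 2.1** (Volume terms). Take the mean-zero space and two boundary currents equal to the components of the outer normal. Fix $a\in(\sigma_-,\sigma_+)$ and minimize $\sum_i(b_i,\varphi_i)+2a^{-2}\int\sigma$. The discrete design $\bar\sigma=a$ has value $4|\Omega|/a$. For $\sigma\in\mathcal A$, put $v=\nabla\Delta^{-1}((1-\sigma/a)1_\Omega)$. The Dirichlet principle with trial functions $x_i/a+v_i/\sigma_+$ bounds the value below by $4|\Omega|/a+\|1-\sigma/a\|_{L^2}^2/\sigma_+$. The error therefore does not tend to zero. This is related to the checkerboard effect [8].

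## 3. An Auxiliary Design Problem

### 3.1. Scales and Discrete Solutions

By scaling assume $\sigma_-\sigma_+=1$, and put $t(\sigma)=\sigma+1/\sigma$ and $t_+=\sigma_-+\sigma_+$. We may assume that $h$ is sufficiently close to zero. We use parameters $\varepsilon\approx h^{c_2}$ and $\kappa=\varepsilon^{c_1}$, with $\varepsilon^{-1/8}$ a power of two. Call a quantity

- *small* if it is $O(\kappa^{-C}\varepsilon^c)$,
- *negligible* if it is $O(\varepsilon^{-C}h^c)$.

The exponents $c,C>0$ will not depend on $c_1,c_2$, and only finitely many occur. We choose $c_1,c_2>0$ so that small quantities lie below every fixed power of $\kappa$ that we need, and negligible ones below every fixed power of $\varepsilon$ that we need.

First, there is $p>2$ with

$$\|\nabla\bar K_\sigma b\|_{L^p}\lesssim\|b\|_{\mathcal X}\qquad(\sigma\in\mathcal B).\tag{3}$$

Indeed, let $\Pi$ be the Scott–Zhang projection onto $\bar V$ [4], with the mean subtracted if necessary. The form

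$$\int\sigma\nabla\Pi v\cdot\nabla\Pi w+\nabla(v-\Pi v)\cdot\nabla(w-\Pi w)$$

is uniformly coercive on $V$ and uniformly bounded on its $W^{1,p}\times W^{1,p'}$ versions. Shneiberg's theorem says that an operator bounded on a complex interpolation scale and invertible at an interior point is invertible nearby, with the interval and bounds controlled by these norms [2, Appendix]. The Galerkin solution solves the equation for this form with load $(b,\Pi w)$. This load is bounded on $W^{1,p'}$ for $p$ near 2, which proves (3).

From now on $b_1,\dots,b_n$ is an orthonormal basis of the functions in $\mathcal X$ that are constant on the triangles and boundary edges of a quasi-uniform triangulation of diameter $\approx\kappa$. Then $n\lesssim\kappa^{-2}$. The orthogonal projection $\Pi_\kappa$ onto their span satisfies $\|v-\Pi_\kappa v\|_{\mathcal X}\lesssim\sqrt\kappa\|v\|_{H^1}$. Hence

$$\|K-\Pi_\kappa K\Pi_\kappa\|\lesssim\sqrt\kappa\tag{4}$$

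for all exact and discrete solution operators.

Let $\mathbf K(\sigma)$ be the matrix with entries $(b_i,\bar K_\sigma b_j)$. **Fix a minimizer $\sigma\in\mathcal B$** of

$$\mathcal J(\sigma)=\tfrac12|\mathbf K(\sigma)-\mathbf K(\sigma_0)|^2+\kappa\int_\Omega t(\sigma)^2,$$

where $|\cdot|$ is the Frobenius norm. It exists because $\mathbf K$ is weak-* continuous and $t^2$ is convex. Write

$$t=t(\sigma),\qquad G=\mathbf K(\sigma)-\mathbf K(\sigma_0),\qquad\varphi_i=\bar K_\sigma b_i,\qquad\mathfrak e=\sum_i|\nabla\varphi_i|^2.$$

Comparison with $\sigma_0$, and (3), give

$$|G|\lesssim\sqrt\kappa,\qquad\|\mathfrak e\|_{L^{p/2}}\lesssim n.\tag{5}$$

In particular, $\mathfrak e$ has a small integral over any set of small measure. Varying $\sigma$ towards 1 on arbitrary measurable sets gives the Pontryagin condition

$$\Big|\sum_{i,j}G_{ij}\nabla\varphi_i\cdot\nabla\varphi_j\Big|\gtrsim\kappa|\sigma-1|\quad\text{a.e.}\tag{6}$$

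A *state* $u$ is a linear combination of the $\varphi_i$ whose coefficient vector has length $O(\varepsilon^{-1/16})$. Its interior load $f$, adjusted by a constant in the mean-zero case, satisfies $|f|\lesssim\varepsilon^{-1/8}$. A superscript $0$ denotes mollification at scale $h^{1/4}$.

The following facts hold at distance at least $\varepsilon$ from $\partial\Omega$. Let $\chi$ be supported there, with $\|\chi\|_{C^2}\le\varepsilon^{-C}$, and let $v\in\bar V+\mathbb R$. Testing with the interpolants of $\chi v$ and of the mollifier gives

$$\int\sigma\nabla u\cdot\nabla(\chi v)=\int f\chi v+\text{negligible}\cdot\|v\|_{H^1},\qquad
\operatorname{div}(\sigma\nabla u)^0=-f^0+\text{negligible}.\tag{7}$$

The second error is pointwise, since the mollifier has $H^2$ norm $O(h^{-3/4})$. Mollification changes $u$ negligibly in $L^2$, and it changes $\sigma\nabla u$ and $f$ negligibly in $H^{-1}$. Integration by parts in (7) therefore shows, for two states $u,w$, that

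$$\int\chi\big(\nabla w\cdot\sigma\nabla u-\nabla w^0\cdot(\sigma\nabla u)^0\big)\quad\text{is negligible.}\tag{8}$$

### 3.2. Reduction to Two Loads

Take the dyadic squares $B$ of side $\varepsilon^{1/8}$ with $5B\subset\Omega$. Their dyadic subsquares of side $\varepsilon^{1/4}$ are called *cells*. They cover $\Omega$ up to a set of small measure. Write $\langle\cdot\rangle_B$ for the average over $B$.

Fix three of the $\varphi_i$, and let $\Gamma_B$ be their Gram matrix $\langle\nabla\varphi_i\cdot\nabla\varphi_j\rangle_{3B}$. Put $d(B)=|B|(\det\Gamma_B)^{1/3}$. Since $\det^{1/3}$ is concave, homogeneous and monotone, the sum of $d$ over any one generation of descendants of $B$ is at most $9d(B)$.

Let $B$ belong to a generation between these two sizes, at least $k_0$ generations above the cells. If $\lambda_{\min}(\Gamma_B)\le\varepsilon^{1/8}$, then $d(B)\lesssim\varepsilon^{1/24}|B|(1+\operatorname{tr}\Gamma_B)$. Otherwise $\psi=\Gamma_B^{-1/2}\varphi$ is a triple of states with Gram matrix $I$. For a descendant $B'$ of side $\rho$, at least two generations down, put

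$$\beta(B')^2=\rho^{-2}\min_{l\text{ affine}}\langle|\psi-l|^2\rangle_{9B'}.$$

Dorronsoro's inequality [9], applied to an $H^1$ extension from $3B$, states that $\sum_{B'}|B'|\beta(B')^2\lesssim\int_{3B}|\nabla\psi|^2$, the sum being over all these generations. So in one of the first $k_0$ generations the mean of $\beta^2$ is $O(1/k_0)$.

The three gradients of $l$ are linearly dependent. Hence some unit combination of the $\psi_i$ is within $\rho\beta(B')$ of a constant, in root mean square on $9B'$. Caccioppoli's inequality, which follows from (7), bounds the least eigenvalue of the Gram matrix of $\psi$ on $3B'$ by $C\beta(B')^2+o(1)$ as $\varepsilon\to0$. Here the load term is $O(\rho^2\kappa^{-2}\varepsilon^{-1/8})$.

By Hölder's inequality, the sum of $d$ over generation $k_0$ is therefore at most $Ck_0^{-1/3}d(B)$. Fix $k_0$ so that this factor is at most $1/2$. Iterating over $\approx\log(1/\varepsilon)$ generations gives $\sum_{\rm cells}d(B)\lesssim\varepsilon^c$.

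Now rotate the load basis in each cell so that the full $n\times n$ Gram matrix on that cell is diagonal with decreasing entries. The cube of its third eigenvalue is at most the sum of its principal $3\times3$ minors. Thus

$$\mathfrak e':=\sum_{i\ge3}|\nabla\varphi_i|^2\quad\text{has a small integral over the union of the cells.}\tag{9}$$

Rotate $b_1,b_2$ once more, so that the leading $2\times2$ block of $G$ is $\operatorname{diag}(G_1,G_2)$ with $G_1\ge G_2$.

Define $\tau$ by $\tau^{1-2/p}=\kappa^3$. A cell is *indefinite* if $G_1\ge\tau^3$ and $G_2\le-\tau^3$, and *definite* otherwise. We attach to each cell a list $z$ of gradients $W=\nabla w$ and fluxes $S=\sigma\nabla v$ of states.

In a definite cell, discard each $G_i$ with $|G_i|<\tau^3$. The remaining ones have a common sign. The list consists of the fluxes $\sqrt{G_i}\,\sigma\nabla\varphi_i$ if this sign is positive, and of the gradients $\sqrt{|G_i|}\nabla\varphi_i$ if it is negative.

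In an indefinite cell, put $F_{1,2}=\sqrt{G_1}\nabla\varphi_1\pm\sqrt{|G_2|}\nabla\varphi_2$. For a constant $m_0$ with $m_0+1/m_0\lesssim\varepsilon^{-1/8}$, let

$$z=(W,S)=\tfrac12\Big(\sqrt{m_0}F_1-\frac{F_2}{\sqrt{m_0}},\ \sigma\sqrt{m_0}F_1+\frac{\sigma F_2}{\sqrt{m_0}}\Big).\tag{10}$$

If $b_v,b_w$ are the loads of these two states, then $b_v\otimes b_v-b_w\otimes b_w=\sum_{i\le2}G_ib_i\otimes b_i$ for every $m_0$.

## 4. Comparison with Laminates

For a positive symmetric matrix or scalar $A$, put

$$q(A,z)=\sum AW\cdot W+\sum A^{-1}S\cdot S,$$

summing over the list $z$. We abbreviate $q=q(\sigma,z)$.

Let $\varepsilon\le s\le\varepsilon^{3/4}$. Let $\varrho_s$ be the uniform probability density on $[-s/2,s/2]^2$, convolved with a fixed even smooth probability density scaled to the same square. Write $P$ for convolution with $\varrho_s$. The average $\langle f\rangle_y=Pf(y)$ is called the *window* at $y$. For a square or a window, put

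$$a=\langle\sigma\rangle,\qquad r=\langle1/\sigma\rangle,\qquad\omega=ar-1.$$

Then $\omega\approx\operatorname{Var}\sigma\approx\operatorname{Var}(1/\sigma)$ and $\operatorname{Var}t\lesssim\omega$. Distances below use the maximum norm.

### 4.1. Laminates on the Mesh

Let $A$ have eigenvalues $0<\lambda_1\le\lambda_2$, and let $\nu$ be a unit eigenvector for $\lambda_1$. Call $A$ *admissible* if $t(A):=\lambda_2+1/\lambda_1\le t_+$.

The two roots of $x+1/x=t(A)$ then lie in $[\sigma_-,\sigma_+]$, and $\lambda_2$ lies between them. Layer these two materials with normal $\nu$ and arithmetic mean $\lambda_2$. The resulting design $\sigma_A$ has $t(\sigma_A)=t(A)$ and harmonic mean $\lambda_1$. For constant $W,S$, the fields

$$W+\Big(\frac{\lambda_1}{\sigma_A}-1\Big)(W\cdot\nu)\nu,\qquad S+\Big(\frac{\sigma_A}{\lambda_2}-1\Big)(S\cdot\nu^\perp)\nu^\perp\tag{11}$$

have mean energy $q(A,(W,S))$. If $S=AW$, the second field is $\sigma_A$ times the first. Their oscillating parts are a gradient and a rotated gradient of periodic Lipschitz potentials.

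We use this construction on *tiny squares* of side $h^{1/4}$, with period $h^{1/2}$. Cut the potentials off within $h^{3/8}$ of the boundary and mollify them at scale $h^{3/4}$. This changes (11) by $O(h^c)(|W|+|S|)$ in root mean square. Relative to $|W|+|S|$, the potentials are $O(h^{1/2})$ and their second derivatives are $O(h^{-3/4})$. Their $H^1$ interpolation errors on any mesh of size $h$ are therefore negligible.

### 4.2. Derivation of the Comparison Inequality

Let $U$ be a square with some disjoint subsquares removed, and let $\mathcal Q(U)$ consist of the outer square and the removed ones. Assume that each $Q\in\mathcal Q(U)$ has side $\rho\in[32s,2\sqrt\varepsilon]$. Assume also that it comes with a square $Q^*$ of side $4\rho$, centered at a point of $Q$, and that all the $Q^*$ lie in one cell. Let $\partial_sQ$ be the $8s$-neighborhood of $\partial Q$. Put

$$k_Q=|z_Q|^2(\sigma-\sigma_Q)^2+|z-z_Q|^2,$$

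where $\sigma_Q=\langle\sigma\rangle_{Q^*}$ and $z_Q$ is either $\langle z\rangle_{Q^*}$ or $0$. With $U'$ the $2s$-neighborhood of $U$, define

$$R_U=\Big(\int_{U'}\mathfrak e\int_{U'}\mathfrak e'\Big)^{1/2}+\Big(\int_{U'}\mathfrak e\Big)^2+\sqrt\varepsilon\sum_{Q\in\mathcal Q(U)}\int_{Q^*}(1+\mathfrak e).$$

In a definite cell, add $\tau^3\int_{U'}\mathfrak e$ to $R_U$.

**Lemma 4.1.** *Let $A(y)$ be measurable and admissible, with $|A(y)-a_yI|\lesssim\omega_y$ and $t(A)^2\le P(t^2)$. Put $\Lambda=q(A,Pz)-Pq$ and $\zeta=P1_U$. Let $U_0$ be the union of the tiny squares of a grid that lie in $U$ at distance more than $2s$ from $\partial U$. Then*

$$\kappa\int_{U_0}\big(P(t^2)-t(A)^2\big)\le\int\zeta\Lambda+C\sum_{Q\in\mathcal Q(U)}\int_{\partial_sQ}k_Q+CR_U.\tag{12}$$

*Proof.* If $\sigma'\in\mathcal B$ equals $\sigma$ outside $U'$, the energy estimate gives

$$|\mathbf K_{ij}(\sigma')-\mathbf K_{ij}(\sigma)|\lesssim\|\nabla\varphi_i\|_{L^2(U')}\|\nabla\varphi_j\|_{L^2(U')}.$$

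So in $\mathcal J(\sigma')-\mathcal J(\sigma)\ge0$, the quadratic term and the entries of $G$ not represented in $z$ contribute $O(R_U)$. Apply the discrete Dirichlet principle to the gradients in $z$ and the complementary energy principle to the fluxes. We obtain

$$0\le\int\big(q(\sigma',z')-q\big)+\kappa\int\big(t(\sigma')^2-t^2\big)-2\sum(b_w,w'-w)+CR_U\tag{13}$$

whenever $W'=\nabla w'$ with $w'\in\bar V$, and $S'-S\perp\nabla\bar V$.

*The competitor.* Put $\Psi(x)=\int\varrho_s(y)\int_0^1y^\perp\cdot S^0(x+\theta y)\,d\theta\,dy$. Since $\nabla^\perp(y^\perp\cdot S^0)=(y\cdot\nabla)S^0-y\operatorname{div}S^0$, (7) gives $\nabla^\perp\Psi=PS^0-S^0+O(\varepsilon^{5/8})$. Define

$$\begin{aligned}
\sigma^\zeta(x)&=\sigma(x)+\int\varrho_s(x-y)\frac{\zeta(x)+\zeta(y)}2\big(\sigma(y)-\sigma(x)\big)\,dy,\\
W^\zeta&=W+\nabla\big(\zeta(Pw-w)\big),\\
S^\zeta&=S+\zeta(S^0-S)+\nabla^\perp(\zeta\Psi).
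\end{aligned}$$

With $\mathbf z=(\sigma,z)$, this has the form

$$\mathbf z^\zeta-\mathbf z=\zeta(P\mathbf z-\mathbf z)+\mathbf c[\zeta]+O(\varepsilon^{5/8})\zeta.\tag{14}$$

The correction $\mathbf c[\zeta]$ is linear in $\zeta$ and supported within $2s$ of $\partial U$. The integral of $\mathbf z^\zeta-\mathbf z$ is negligible. The same statements hold for each $\zeta_Q:=P1_Q$, with $Q$ in place of $U$.

In each tiny square of $U_0$, choose a point where $q(A,Pz)+\kappa t(A)^2$ does not exceed its mean on that square. Insert the laminate of Section 4.1 for the values of $A$ and $Pz$ at that point, and add its oscillating fields to $z^\zeta$. The variation of $Pz$ on a tiny square is negligible. Outside $U_0$, keep $\mathbf z^\zeta$.

Interpolating the potentials has a negligible effect. By (7), $\zeta(S^0-S)$ has a negligible projection on $\nabla\bar V$, which we subtract. We can now use (13). Its load term and the last term of (14) contribute $O(R_U)$.

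The operator defining $\sigma^\zeta$ is a symmetric Markov operator, and it equals $P$ on $U_0$. It preserves $[\sigma_-,\sigma_+]$ and integrals. Convexity of $t^2$ therefore gives

$$\int_{\Omega\setminus U_0}t(\sigma^\zeta)^2+\int_{U_0}P(t^2)\le\int_\Omega t^2,$$

which accounts for the left side of (12).

*The boundary layers.* Near $\partial Q$, use $|(\alpha,z)|_Q^2=|z_Q|^2\alpha^2+|z|^2$. The kernel is even, so $Pw-w$ and $\Psi$ do not change when constants are subtracted from $W$ and $S$. Hence, on each square $B$ of side $s$,

$$\int_B|P\mathbf z-\mathbf z|_Q^2+|\mathbf c[\zeta]|_Q^2+|\mathbf c[\zeta_Q]|_Q^2\lesssim\int_{5B}k_Q.\tag{15}$$

Let $q_Q$ be the function $q(\cdot,\cdot)$ minus its tangent plane at $(\sigma_Q,z_Q)$. Taylor's formula bounds $|q_Q|$ by a constant times the squared $|\cdot|_Q$-distance from that point. It also gives $|Dq_Q(\mathbf z)\cdot\mathbf c|\lesssim k_Q+|\mathbf c|_Q^2$ when the first component of $\mathbf c$ is bounded.

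It follows that $|\Lambda|\lesssim Pk_Q$. Moreover, apart from the last term of (14), the expression

$$q(\mathbf z^\zeta)-q-\zeta(Pq-q)-Dq(\mathbf z)\cdot\mathbf c[\zeta]$$

does not change when $q$ is replaced by $q_Q$. By (15), the energy contribution in (13) is thus

$$\int\zeta\Lambda+\mathcal L[\zeta],\qquad\mathcal L[\zeta]:=\int\zeta(Pq-q)+\int Dq(\mathbf z)\cdot\mathbf c[\zeta],$$

up to the errors in (12).

Finally, $\mathcal L[\zeta]=\sum_{Q\in\mathcal Q(U)}\pm\mathcal L[\zeta_Q]$. Since the integral of (14) is negligible, we may replace $q$ by $q_Q$ in $\mathcal L[\zeta_Q]$, at total cost $O(R_U)$. The first term becomes $\int(P\zeta_Q-\zeta_Q)q_Q$. Both terms are then supported within $2s$ of $\partial Q$ and bounded by $C\int_{\partial_sQ}k_Q$. ∎

### 4.3. Definite Cells

Take $s=\varepsilon$ and $z_Q=0$. Let $U$ run through disjoint squares of side $\sqrt\varepsilon$ that cover the definite cells up to a set of small measure. Use $A=aI$ for a list of fluxes and $A=I/r$ otherwise. Cauchy–Schwarz gives $\Lambda\le0$, while $t(A)\le\langle t\rangle-c\omega$. Summing (12) and using (5) and (9) yields

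$$\int_{\text{definite cells}}\omega_y\,dy\lesssim\tau^3n/\kappa+\text{small}\lesssim\tau^2.\tag{16}$$

## 5. Decay of the Excess

Extend $F_1,F_2$ by zero outside the indefinite cells, and $\sigma$ by 1 outside $\Omega$.

### 5.1. The Excess

Fix a square or a window. Project a vector field $F$ onto the fields $\alpha+\beta/\sigma$, with $\alpha,\beta\in\mathbb R^2$, in the inner product $\langle\sigma F\cdot F'\rangle$. Denote the residual by $\tilde F$. If $\omega=0$, take $\beta=0$. Put $Z^1=(\sigma F_1,F_1)$ and $Z^2=(\sigma F_2,-F_2)$, and define

$$\begin{aligned}
X_1&=\big(Z^1-\langle Z^1\rangle,\ tZ^1-\langle tZ^1\rangle,\ \sqrt\sigma\tilde F_1,\ 0\big),\\
X_2&=\big(Z^2-\langle Z^2\rangle,\ tZ^2-\langle tZ^2\rangle,\ 0,\ \sqrt\sigma\tilde F_2\big).
\end{aligned}$$

With $\|X\|^2=\langle|X|^2\rangle$, we have

$$\|X_i\|^2\approx\operatorname{Var}F_i+\omega\langle|F_i|^2\rangle\approx\langle|\tilde F_i|^2\rangle+\omega(|\alpha_i|^2+|\beta_i|^2).\tag{17}$$

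For $m>0$, define

$$\mathcal E(m)=\Big\|\sqrt mX_1-\frac{X_2}{\sqrt m}\Big\|^2,\qquad\mathcal V(m)=m\|X_1\|^2+\frac{\|X_2\|^2}m.$$

The *excess* is $\mathcal E=\inf_m\mathcal E(m)$. Subscripts indicate the square or window. Expanding the square gives

$$\mathcal E(m)-\mathcal E=\big(\sqrt m\|X_1\|-\|X_2\|/\sqrt m\big)^2.\tag{18}$$

The constants subtracted in the definition of $\mathcal E(m)$ are least-squares minimizers. Hence $\mathcal E(m)$ and $\mathcal E$ are concave in the averaging measure, and $|B|\mathcal E_B(m)$ increases with $B$.

We need two elementary inequalities:

$$\mathcal V(m)\min\big(1,\log^2(m/m')\big)\lesssim\mathcal E(m)+\mathcal E(m'),\tag{19}$$

$$\mathcal E(m)\lesssim\big\|\theta\sqrt mX_1-(1-\theta)X_2/\sqrt m\big\|^2+\mathcal E(m)-\mathcal E\qquad(0\le\theta\le1).\tag{20}$$

Put $x=\sqrt mX_1$ and $y=X_2/\sqrt m$. For (19), suppose $\lambda=\sqrt{m'/m}\ge1$; the other case follows by exchanging $x$ and $y$. Use (18) and

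$$(\lambda-1/\lambda)\|x\|\le\big|\lambda\|x\|-\|y\|/\lambda\big|+\big|\|x\|-\|y\|\big|.$$

For (20), let $v=\theta x-(1-\theta)y$. The triangle inequality gives $|2\theta-1|(\|x\|+\|y\|)\le2\|v\|+|\|x\|-\|y\||$. Now use $x-y=2v-(2\theta-1)(x+y)$.

### 5.2. Derivation of the Lamination Gain

For any pair $z=(W,S)$ of a gradient and a flux, the projections of $W$ and $S/\sigma$ give

$$z=\hat z+\tilde z,\qquad\hat z=(W_0+j/\sigma,\ S_0+\sigma e).$$

The averages of $\tilde W$, $\sigma\tilde W$, $\tilde S$ and $\tilde S/\sigma$ vanish. Consequently

$$\langle q\rangle=\langle q(\sigma,\hat z)\rangle+\langle q(\sigma,\tilde z)\rangle,\qquad
\operatorname{Cov}:=\langle W\cdot S\rangle-\langle W\rangle\cdot\langle S\rangle=\langle\tilde W\cdot\tilde S\rangle-\omega\,e\cdot j.\tag{21}$$

Write $\xi=(e,j,W_0,S_0)$ and $D=(e,j)$. For $|\mu|\le1$, put

$$B_\mu=\begin{pmatrix}\sigma&-\mu\\-\mu&1/\sigma\end{pmatrix},\qquad g_\mu=(W_0,S_0)-\mu D.$$

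The matrix $B_\mu$ is bounded and positive semidefinite. Direct calculation gives

$$\operatorname{Var}(B_\mu\hat z)\approx\omega|g_\mu|^2,\qquad\langle B_\mu z\rangle=(1-\mu^2)(j,e)+O(|g_\mu|).\tag{22}$$

Now let $z$ be given by (10). Then $2B_\mu z=(1-\mu)\sqrt{m_0}Z^1-(1+\mu)Z^2/\sqrt{m_0}$. For any field $Z$, we have $\operatorname{Var}Z+\operatorname{Var}(tZ)\approx\operatorname{Var}Z+|\langle Z\rangle|^2\operatorname{Var}t$. Therefore

$$\begin{aligned}
\mathcal G(\mu)&:=\big\|(1-\mu)\sqrt{m_0}X_1-(1+\mu)X_2/\sqrt{m_0}\big\|^2\\
&\approx\langle|B_\mu\tilde z|^2\rangle+\omega|g_\mu|^2+|\langle B_\mu z\rangle|^2\operatorname{Var}t.
\end{aligned}\tag{23}$$

For $\mu(m):=(m_0-m)/(m_0+m)$ we have $\mathcal G(\mu(m))=(1-\mu(m)^2)\mathcal E(m)$. If $m\approx m_0$, then (22) and (23) imply

$$\langle|\tilde z|^2\rangle+\omega|g_{\mu(m)}|^2+|D|^2\operatorname{Var}t\lesssim\mathcal E(m).\tag{24}$$

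*Choice of the laminate.* In a window, put $\eta=c\operatorname{Var}t$, $a'=a+\eta$ and $r'=r+\eta$. Since $\operatorname{Var}t\le t_+(t_+-\langle t\rangle)$, we can fix $c>0$ so that $a'+r'\le t_+$ and $(a'+r')^2\le\langle t^2\rangle$. Choose $A$, measurably in $y$, to minimize $q(A,\langle z\rangle)$ over symmetric matrices with $I/r'\le A\le a'I$. It satisfies the hypotheses of Lemma 4.1. We claim that, for some $\mu\in[-1,1]$ and a fixed $c_0>0$,

$$\Lambda\le-\langle q(\sigma,\tilde z)\rangle+\omega\big(2\mu\,e\cdot j-c_0|g_\mu|^2\big)-c_0|\langle B_\mu z\rangle|^2\operatorname{Var}t.\tag{25}$$

This is immediate if $\omega=0$. Otherwise solve

$$\langle W\rangle=r'j_\mu+\mu e_\mu,\qquad\langle S\rangle=\mu j_\mu+a'e_\mu\qquad(|\mu|\le1),$$

and define the continuous function

$$\Theta(\mu)=(1+\mu^2)(r'|j_\mu|^2+a'|e_\mu|^2)+2\mu(1+a'r')\,e_\mu\cdot j_\mu.$$

If $e_\mu\cdot j_\mu=0$ for some $\mu$, take $A'$ in the allowed range with $A'e_\mu=a'e_\mu$ and $A'j_\mu=j_\mu/r'$. Its energy is $\Theta(\mu)$.

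If $e_\mu\cdot j_\mu$ is always positive, the equations at $\mu=1$ place $\langle S\rangle$ in the disc with diameter from $\langle W\rangle/r'$ to $a'\langle W\rangle$. A combination $A'$ of the identity and a reflection then lies in the allowed range and maps $\langle W\rangle$ to $\langle S\rangle$. Its energy is $2\langle W\rangle\cdot\langle S\rangle=\Theta(1)$. The negative case is the same, with $\mu=-1$ and $-\langle W\rangle$. Thus $q(A,\langle z\rangle)\le\Theta(\mu)$ for some $\mu$.

For $|\mu|<1$, put $Z=(1-\mu^2)(j_\mu,e_\mu)$. Then

$$\Theta(\mu)=2Z\cdot\langle z\rangle-\langle Z\cdot B_\mu^{-1}Z\rangle-\frac{\eta|Z|^2}{1-\mu^2}+2\mu\langle W\rangle\cdot\langle S\rangle.$$

Complete the square, using $\langle\hat z\rangle=\langle z\rangle$ and $B_\mu^{-1}\ge cI$, to get

$$\Theta(\mu)\le\langle q(\sigma,\hat z)\rangle+2\mu\omega\,e\cdot j-c\langle|B_\mu\hat z-Z|^2\rangle-\eta|Z|^2.$$

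Together with (21) and (22), this proves (25). The resulting bound extends to $\mu=\pm1$ by continuity.

*Freezing $\mu$.* Let $\xi'$ be any reference value of $\xi$, and let $\mu^*$ maximize $2\mu\,e'\cdot j'-\frac{c_0}4|g'_\mu|^2$ on $[-1,1]$. This function is a concave quadratic, so for all $\mu\in[-1,1]$,

$$2(\mu-\mu^*)e'\cdot j'\le\tfrac{c_0}4\big(|g_\mu'|^2-|\mu-\mu^*|^2|D'|^2\big).\tag{26}$$

In particular, if $D'\ne0$,

$$|\mu-\mu^*||D'|\lesssim|g'_\mu|+|e'\cdot j'|/|D'|.\tag{27}$$

Since $|e\cdot j-e'\cdot j'|\lesssim|D'||\xi-\xi'|+|\xi-\xi'|^2$, (26) and Young's inequality give

$$2\mu\,e\cdot j-c_0|g_\mu|^2\le2\mu^*e\cdot j-c\big(|g_\mu|^2+|\mu-\mu^*|^2|D|^2\big)+C|\xi-\xi'|^2.$$

Insert this in (25), and eliminate $\omega\,e\cdot j$ using (21). The residual terms combine to $-\langle\tilde z\cdot B_{\mu^*}\tilde z\rangle\le-c\langle|B_{\mu^*}\tilde z|^2\rangle$. By (22) and $\operatorname{Var}t\lesssim\omega$, the remaining negative terms control the other two terms of (23) at $\mu^*$. Hence

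$$\Lambda\le-2\mu^*\operatorname{Cov}-c\,\mathcal G(\mu^*)+C\omega|\xi-\xi'|^2.\tag{28}$$

### 5.3. Derivation of the Covariance Estimate

Let $z=(\nabla w,\sigma\nabla v)$ for any two states, and regard $\operatorname{Cov}$ as a function of the window center. Let $B$ be a square of side $4\rho$ in a cell, with $s\le\rho\le2\sqrt\varepsilon$, and let $B^\circ$ be the concentric square of side $3\rho$. With $e,j,D$ computed on $B$, put

$$T^2=\langle|\tilde z|^2\rangle_B+|D|^2\operatorname{Var}_Bt+\sqrt\varepsilon,\qquad\vartheta^2=\operatorname{Var}_{B^\circ}\sigma^0\lesssim\omega_B.$$

Norms in this subsection are root mean squares on $B^\circ$.

Since $1/\sigma=t-\sigma$, subtracting their means from $W^0,S^0,\sigma^0$ gives functions satisfying

$$W_c=-\sigma_cj+T_1,\qquad S_c=\sigma_ce+T_2,\qquad\|T_1\|+\|T_2\|\lesssim T.$$

Also $\operatorname{curl}W_c=0$ and $\rho|\operatorname{div}S_c|\lesssim T$. Consider the identity

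$$(e\cdot j)\partial_i\sigma_c=\sum_ke_k(j_k\partial_i\sigma_c-j_i\partial_k\sigma_c)+j_i\,e\cdot\nabla\sigma_c.$$

Its right side is expressed by $\operatorname{curl}T_1$, $\operatorname{div}T_2$ and $\operatorname{div}S_c$. Nečas' inequality on a square, $\|f-\langle f\rangle\|_{L^2}\lesssim\|\nabla f\|_{H^{-1}}$ [18], gives

$$\vartheta|e\cdot j|\lesssim|D|T.\tag{29}$$

If $T<|j|\vartheta$, take the skew matrix $J=(j\otimes e-e\otimes j)/|j|^2$. Then $\Sigma:=S_c-JW_c$ equals $\sigma_c(e\cdot j)j/|j|^2+T_2-JT_1$. So $\|\Sigma\|\lesssim|D|T/|j|$ and $\|W_c\|\lesssim|j|\vartheta$. If $T\ge|j|\vartheta$, take $J=0$; then $\|W_c\|\lesssim T$. In both cases

$$\|W_c\|\,\|\Sigma\|\lesssim T(|D|\vartheta+T).$$

By (8) and skewness, $\operatorname{Cov}$ differs negligibly from the window covariance of $W_c$ and $\Sigma$. In particular,

$$|\operatorname{Cov}(\text{center of }B)|\lesssim T(|D|\vartheta+T)\qquad\text{if }\rho=s.\tag{30}$$

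Writing $W_c=\nabla w_c$, the latter covariance equals

$$\operatorname{div}\big(P(w_c\Sigma)-Pw_c\,P\Sigma\big)-\big(P(w_c\operatorname{div}S_c)-Pw_c\,P\operatorname{div}S_c\big).$$

By Poincaré's inequality, the field under the divergence is bounded by $Cs$ times the product of the root mean squares of $W_c$ and $\Sigma$ on $y+[-s,s]^2$. The last term has mean modulus $O((s/\rho)T\|W_c\|)$.

Suppose $\rho\ge32s$, and let $Q$ be any square of side $\rho$ containing the center of $B$. Integrate against $\zeta_Q$, using $|\nabla\zeta_Q|\lesssim1/s$ and $|\partial_sQ|\approx s\rho$. This gives a function $k'\ge0$, **independent of $Q$**, with

$$\Big|\int\zeta_Q\operatorname{Cov}\Big|\le\int_{\partial_sQ}k',\qquad\int k'\lesssim|B|\,T(|D|\vartheta+T).\tag{31}$$

### 5.4. Derivation of the Decay

Define $\Phi(\rho)=\int_{\mathbb R^2}\mathcal E_{x+[0,\rho]^2}\,dx$. Then $\Phi\lesssim n$. We show that $\Phi(4\varepsilon)$ is small.

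Let $L\ge32$ be a constant to be chosen, and put $R=Ls$. The constants below are independent of $L$, except in small terms. Take a uniformly translated dyadic grid with sides $\rho=R,2R,\dots,\ell$, where $\ell\in[\sqrt\varepsilon,2\sqrt\varepsilon)$. Independently, choose $x_0$ uniformly in $[0,\ell)^2$.

For a half-open grid square $Q$ of side $\rho$, let $Q^*$ have side $4\rho$ and be centered at the unique point of $x_0+\rho\mathbb Z^2$ in $Q$. If $\hat Q$ is the parent of $Q$, then $Q^*\subset\hat Q^*$. Let $m_Q$ minimize $\mathcal E_{Q^*}(m)$ on $[\varepsilon^{1/8},\varepsilon^{-1/8}]$, by a rule depending only on $Q^*$. Call the minimum $\mathcal E^Q$. By (18),

$$\mathcal E^Q\le\mathcal E_{Q^*}+C\varepsilon^{1/8}\langle\mathfrak e\rangle_{Q^*},\qquad\mathcal E^Q\le\mathcal E_{Q^*}(m_{\hat Q})\le4\mathcal E^{\hat Q}.\tag{32}$$

*Regions.* Retain the squares of side $\ell$ whose $Q^*$ lies in an indefinite cell, together with their descendants. Mark each retained square of side $\ell$. Mark a descendant of side $\rho$ if

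$$|\log(m_Q/m_{\hat Q})|>(R/\rho)^{1/4}.$$

For such a descendant, (19) and (32) give

$$\mathcal V_{Q^*}(m_Q)+\mathcal V_{Q^*}(m_{\hat Q})\lesssim(\rho/R)^{1/2}\mathcal E^{\hat Q}.\tag{33}$$

Each marked square $Q_0$ defines a region $U$, obtained by removing its maximal marked proper descendants, which we call holes. Let $\mathcal T$ consist of the squares whose smallest marked ancestor, possibly the square itself, is $Q_0$. The *leaves* are the members of $\mathcal T$ of side $R$. They partition $U$.

In this region use (10), with $m_0$ a power of two within a factor 2 of $m_{Q_0}$. The marking thresholds are summable, so $m_Q\approx m_0$ throughout $\mathcal T$. Put $\mu_Q=\mu(m_Q)$.

*The local inequality.* For any grid square $Q$ of side $R$, let $\pi_Q$ be the integrand defining $\mathcal E^Q$, with all its constants fixed at their values on $Q^*$. Put $d_Q(y)=P\pi_Q(y)-\mathcal E_y\ge0$. For a leaf, the Pythagorean theorem gives

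$$d_Q(y)\ge\mathcal E_y(m_Q)-\mathcal E_y+c\,\omega_y|\xi_y-\xi_{Q^*}|^2,$$

because $\langle|\alpha+\beta/\sigma|^2\rangle\gtrsim\omega(|\alpha|^2+|\beta|^2)$. Apply (28) with $\xi'=\xi_{Q^*}$, and write $\mu_Q^*$ for its multiplier. By (20),

$$\Lambda(y)\le-2\mu_Q^*\operatorname{Cov}(y)-c\,\mathcal E_y+Cd_Q(y).$$

Lemma 4.1, with $z_Q=\langle z\rangle_{Q^*}$, now yields

$$c\int\zeta\mathcal E_y\le\sum_{\rm leaves}\int\zeta_Q\big(Cd_Q-2\mu_Q^*\operatorname{Cov}\big)+C\sum_{Q\in\mathcal Q(U)}\int_{\partial_sQ}k_Q+CR_U.\tag{34}$$

*The layer terms.* Sum the multipliers along the tree:

$$\begin{aligned}
\sum_{\rm leaves}\mu_Q^*\zeta_Q={}&\sum_{\rm leaves}(\mu_Q^*-\mu_Q)\zeta_Q+\sum_{Q\in\mathcal T\setminus\{Q_0\}}(\mu_Q-\mu_{\hat Q})\zeta_Q\\
&+\mu_{Q_0}\zeta_{Q_0}-\sum_{\rm holes}\mu_{\hat Q}\zeta_Q.
\end{aligned}$$

Apply (31) to each term, with $B=Q^*$. For $Q\in\mathcal T$, (24) gives $T^2\lesssim\mathcal E^Q+\sqrt\varepsilon$. There are three cases.

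- In the first sum, (27), (29) and (24) give $|\mu_Q^*-\mu_Q||D|\vartheta\lesssim\sqrt{\mathcal E^Q}+T$.
- In the second sum, (17), (19) and (32) give $|\mu_Q-\mu_{\hat Q}||D|\vartheta\lesssim\sqrt{\mathcal E^{\hat Q}}$.
- For $Q_0$ and the holes, both $T(|D|\vartheta+T)$ and $\langle k_Q\rangle_{Q^*}$ are $O(\mathcal V_{Q^*}(m_0)+\sqrt\varepsilon)$. Here (33) applies if $\rho<\ell$.

Thus each covariance or layer term belonging to a square of side $\rho<\ell$ is at most $\int_{\partial_sQ}k$, where $k\ge0$ and

$$\int k\lesssim|Q^*|(\rho/R)^{1/2}\big(\mathcal E^{\hat Q}+\sqrt\varepsilon\big).\tag{35}$$

For $\rho=\ell$ we have instead $\int k\lesssim\varepsilon^{-1/8}\int_{Q^*}(1+\mathfrak e)$.

Condition on $x_0$. The function $k$ is determined by the type of term, $Q^*$, $\hat Q^*$ and $m_0$. For a given $Q^*$ there are boundedly many possible parents and, in each case, boundedly many relevant powers $m_0$. Summing over these possibilities replaces $k$ by a function independent of the dyadic translation.

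A fixed point lies within $8s$ of the grid lines of spacing $\rho$ with probability $O(s/\rho)$. By (35) and (32), the expected sum of all these terms, over all regions, is at most

$$\frac CL\sum_{i\ge0}2^{-i/2}\Phi(2^{i+3}R)+\text{small}.\tag{36}$$

The squares of side $\ell$ contribute a small term because $s/\ell\le\varepsilon^{1/4}$.

*Hole filling.* Put $\mathcal I=\int\mathcal E_y\,dy$. A window is a mixture of averages over squares of side $s$, so concavity gives $\mathcal I\ge\Phi(s)$. Since $d_Q\ge0$,

$$\int\zeta_Qd_Q\le|Q^*|\mathcal E^Q-\int_{\{y:\,y+[-s,s]^2\subset Q^*\}}\mathcal E_y\,dy.$$

The expected sum of the right side over all grid squares of side $R$ is at most

$$16\Phi(4R)-(4-2/L)^2\mathcal I+\text{small}.$$

The sets $U'$ have bounded overlap, and there are $O(\log(1/\varepsilon))$ generations. So $\sum_UR_U$ is small by (5) and (9). The part of $\mathcal I$ missed by the regions is also small, since it comes from points within $C\ell$ of cell boundaries. Summing (34) therefore bounds $\mathcal I$ by $C_0(\Phi(4R)-(1-1/L)\mathcal I)$ plus an expression of the form (36). For $L\ge2C_0$, this gives

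$$\Phi(s)\le\theta\,\Phi(4Ls)+\frac CL\sum_{i\ge0}2^{-i/2}\Phi(2^{i+3}Ls)+\text{small},\qquad\theta=\frac{C_0}{C_0+1/2}<1,$$

uniformly for $\varepsilon\le s\le\varepsilon^{3/4}$.

Fix $L$ large, and then $\gamma_0>0$ close enough to zero that

$$\theta(4L)^{\gamma_0}+\frac CL\sum_{i\ge0}2^{-i/2}(2^{i+3}L)^{\gamma_0}<1.$$

Induction from large to small scales gives $\Phi(s)\lesssim n(s/\varepsilon^{3/4})^{\gamma_0}+\text{small}$ for $s\ge\varepsilon$. In particular,

$$\Phi(4\varepsilon)\quad\text{is small.}\tag{37}$$

## 6. Construction of a Resolved Design

### 6.1. One Tensor for All Loads

Take $s=\varepsilon$. Let $\Omega_0$ be the union of the tiny squares of a grid that lie in $\Omega$ at distance at least $C\varepsilon$ from $\partial\Omega$, with $C$ large. We construct a measurable admissible $A$ such that

$$\int_{\Omega_0}\sum_i\big|P(\sigma\nabla\varphi_i)-A\,P\nabla\varphi_i\big|^2\lesssim\kappa.\tag{38}$$

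The integrand is invariant under rotations of the load basis. For $A=aI$ it is $O(\omega_yP\mathfrak e)$. By (5) and the choice of $\tau$, we may use this tensor where $\omega_y\le\tau$, and on any set of measure $O(\tau)$. By (16), this takes care of the definite cells.

Put $B=y+[-2\varepsilon,2\varepsilon]^2$. By Chebyshev's inequality, (9) and (37), it remains to treat points $y$ with the following properties:

- $B$ lies in an indefinite cell, and $\omega_B\gtrsim\omega_y>\tau$;
- $\langle\mathfrak e\rangle_B\le n/\tau$;
- $\mathcal E_B$ and $\langle\mathfrak e'\rangle_B$ are small.

The sum in (6) is $F_1\cdot F_2+O(\sqrt{\mathfrak e\mathfrak e'})$. Hence $\langle|F_1||F_2|\rangle_B\gtrsim\kappa\tau$. By (17), both $\|X_i\|$ lie between $\kappa^C$ and $\kappa^{-C}$. The optimal $m=\|X_2\|/\|X_1\|$ satisfies bounds of the same form. So $\langle|\tilde F_1|^2+|\tilde F_2|^2\rangle_B$ is small.

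For $Z=\sqrt mZ^1-Z^2/\sqrt m$, we have $|Z|^2\gtrsim|F_1||F_2|$ and $\langle|Z|^2\rangle_B\operatorname{Var}_Bt\lesssim\mathcal E_B$. Thus $\operatorname{Var}_Bt$ is also small.

Write $F_k=e_k+j_k/\sigma+\tilde F_k$ in the window at $y$. These residuals are small too. The projection coefficients, both in the window and on $B$, are bounded by $\kappa^{-C}$. Apply (30) and (21) to $(F_k,\sigma F_l)$. It follows that

$$\eta_0:=\max_{k,l\le2}|j_k\cdot e_l|\quad\text{is small.}$$

For an orthogonal projection $\Pi$ of $\mathbb R^2$, the tensor $A=a(I-\Pi)+\Pi/r$ is admissible, and

$$\langle\sigma F_k\rangle-A\langle F_k\rangle=\omega\big(\Pi e_k/r-(I-\Pi)j_k\big).\tag{39}$$

If both $|j_k|\le\eta_0^{1/3}$, take $\Pi=0$. If both $|e_k|\le\eta_0^{1/3}$, take $\Pi=I$. Otherwise project onto the direction $\nu$ of a longest $j_k$. Then $|e_l\cdot\nu|\le\eta_0^{2/3}$ for both $l$. Taking the scalar product of $j_k$ with a longest $e_l$ gives $|j_k\cdot\nu^\perp|\lesssim\kappa^{-C}\eta_0^{1/3}$.

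In every case (39) is small. The gradients of $\varphi_1,\varphi_2$ are combinations of $F_1,F_2$ with coefficients $O(\tau^{-3/2})$. The remaining $\varphi_i$ have small energy on $B$. This proves (38).

### 6.2. Proof of Proposition 2.1

There is a linear smoothing operator $\mathcal S:V\to V\cap C^2(\bar\Omega)$, uniformly bounded in $H^1$ and $W^{1,p}$, such that

$$\nabla\mathcal Sv=P\nabla v\ \text{ on }\Omega_0,\qquad\|\mathcal Sv-v\|_{\mathcal X}\lesssim\sqrt\varepsilon\|v\|_{H^1},\qquad\|\mathcal Sv\|_{C^2}\lesssim\varepsilon^{-C}\|v\|_{H^1}.$$

In the mean-zero case, extend $v$, apply $P$ and subtract the mean. In the Dirichlet case, first cut $v$ off near the boundary and use Hardy's inequality.

In each tiny square of $\Omega_0$, choose a point where the integrand of (38) does not exceed its mean. Let $\sigma^\sharp$ be the laminate for the tensor $A$ at that point. Put $\sigma^\sharp=1$ outside $\Omega_0$. Let $w_i$ and $\psi_i$ be the cut-off potentials of Section 4.1 for $W=P\nabla\varphi_i$ and $S=AW$ at the chosen points.

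Set $u_i=\mathcal S\varphi_i+w_i$, subtracting the mean if necessary. By (11), (38) and (3),

$$\sigma^\sharp\nabla u_i=1_{\Omega_0}P(\sigma\nabla\varphi_i)+\nabla^\perp\psi_i+R_i,\qquad\sum_i\|R_i\|_{L^2}^2\lesssim\kappa.$$

Let $v\in V$ have $\|v\|_{H^1}\le1$. The rotated gradient is orthogonal to $\nabla v$. The fields $P(1_{\Omega_0}\nabla v)$ and $\nabla\mathcal Sv$ agree outside a boundary strip of width $O(\varepsilon)$. By (3), and by testing the Galerkin equation with the interpolant of $\mathcal Sv$,

$$\int_{\Omega_0}P(\sigma\nabla\varphi_i)\cdot\nabla v=\int_\Omega\sigma\nabla\varphi_i\cdot\nabla\mathcal Sv+\text{small}=(b_i,v)+\text{small}.$$

The energy estimate now gives $\sum_i\|K_{\sigma^\sharp}b_i-u_i\|_{H^1}^2\lesssim\kappa$. Each $u_i$ has a negligible interpolation error on every mesh of size $h$. By Céa's lemma, the same bound holds for the Galerkin solutions with coefficient $\sigma^\sharp$ on any such mesh.

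Finally, $\|u_i-\varphi_i\|_{\mathcal X}$ is small. Hence $\|(K-\bar K_\sigma)\Pi_\kappa\|\lesssim\sqrt\kappa$ for every operator $K$ in Proposition 2.1. Together with (4) and (5), this gives

$$\|K-\bar K_{\sigma_0}\|\lesssim\sqrt\kappa\approx h^{c_1c_2/2}.$$

Proposition 2.1 and Theorem 2.1 follow, with $\gamma=c_1c_2/2$. ∎
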